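# Counting the Least Squares Problems Needed to Solve $Av=b$ in a Given Norm

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X$ be a finite-dimensional real inner product space with a second norm $\|\cdot\|$, whose dual norm is $\|y\|'=\max_{\|x\|\le1}\langle x,y\rangle$. Let $A$ be a linear map into $X$ with range $E$, and let $b\in X$. The *primary problem* for $Av=b$ asks for a $u=Av$ minimizing $\|b-u\|$. The *dual problem* asks for a $y\in E^\perp$ with $\|y\|'\le1$ maximizing $\langle b,y\rangle$. Both extreme values equal $\operatorname{dist}(b,E)$. For $\kappa>1$ we call a feasible pair $(u,y)$ a *$\kappa$-solution* if
$$\|b-u\|\le\kappa\langle b,y\rangle .$$

Borowsky [4] approached these problems through a sequence of more tractable norms and obtained solutions as limit points. We ask how many auxiliary problems such a method must solve when the auxiliary norms are Euclidean and may be chosen adaptively.

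For positive definite $Q$ write $|x|_Q=\langle Qx,x\rangle^{1/2}$. A *least squares problem* is a pair $(Q,f)$ with $f\in X$. Its *answer* is the $u\in E$ minimizing $|f-u|_Q$. An *algorithm* is deterministic, knows $b$ and the norm, and learns about $E$ only from such answers. Its other computations are not counted. Let $N(X,\kappa)$ be the least number of problems with which some algorithm finds a $\kappa$-solution for all $b$ and $E$. Throughout, $\epsilon=1-1/\kappa$, and $c,C$ denote positive absolute constants.

Our main result determines $N(X,\kappa)$, up to a logarithmic factor when $\kappa\ge2$, for every *symmetric space of order $n$*. By this we mean either $\mathbb R^n$ with a norm invariant under permutations and sign changes, or the $n\times n'$ matrices, $n\le n'$, with a unitarily invariant norm. Let $\phi(k)$ be the norm of the vector, or diagonal matrix, with $k$ entries equal to $1$ and the others $0$. Put
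$$\psi(k)=\frac{\phi(k)}{\sqrt k},\qquad \tau=\min\Big\{T\in\{1,\dots,n\}:\ \max_{T\le i,j\le n}\frac{\psi(i)}{\psi(j)}\le\kappa T\Big\}.$$
Theorems 3 and 4 show that
$$c\,\tau\le N(X,\kappa)\le C\epsilon^{-1}\tau\log^3(2n/\epsilon).\tag{1}$$

Since $\phi(k)$ is nondecreasing and $\phi(k)/k$ is nonincreasing, the maximum in the definition of $\tau$ is at most $\sqrt{n/T}$. Hence $\tau\le\lceil n^{1/3}\rceil$ *for every symmetric space*. Here are two examples, with $\kappa=2$.

- For the $\ell_p$ and Schatten norms, $\tau\asymp n^{a/(1+a)}$, where $a=|1/p-1/2|$.
- For the sum of the $k$ largest absolute entries or singular values, $\tau\asymp\max\{k^{1/3},\min(n^{1/3},\sqrt{n/k})\}$. This falls to $n^{1/5}$ at $k=n^{3/5}$ and then rises again.

We prove three further results. At fixed accuracy, and apart from logarithmic factors, they say the following.

- In dimension $m$, if $X$ or its dual has bounded type 2 constant, then $O(m^{1/3})$ problems suffice, all in one Euclidean norm (Theorem 2).
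- For the spectral norm it is necessary to vary the Euclidean norm. Any fixed one requires $c\sqrt n$ problems, against $n^{1/3}$ in (1) (Theorem 5).
- For an arbitrary norm, $N$ lies between $d(X)^{1/3}$ and $d(X)$, where $d(X)$ is the Banach–Mazur distance to Euclidean space (Theorem 6).

For a general norm in dimension $m$, the universal barrier of Nesterov and Nemirovskii [12] gives a method with $O(\sqrt m\log(m/\epsilon))$ Newton steps. The exponent $1/3$ was first reached for maximum flows by Christiano et al. [7]. It is known for $\ell_1$ and $\ell_\infty$ regression; see Ene and Vladu [8] and Carmon et al. [6]. Adil, Kyng, Peng and Sachdeva [1] obtained the exponent $(p-2)/(3p-2)$ for $\ell_p$, $p\ge2$. For those particular norms, these methods depend better on $\epsilon$ than (1) does and need much less auxiliary computation. Song et al. [13] treat general symmetric norms, with the different aim of reducing the number of equations.

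The closest published lower bounds we have found concern more restricted access to the data: ball oracles [6], and matrix-vector products in matrix games (Kornowski and Shamir [10]). As in [10], we use a resisting oracle in the sense of Nemirovsky and Yudin [11].

We do not determine the sharp dependence on $\epsilon$ as $\epsilon\to0$, and our lower bounds do not cover randomized algorithms.

## 2. Least Squares Problems

The answer $u$ to $(Q,f)$ also supplies the vector $w=Q(f-u)\in E^\perp$. At any stage, let $U$ be the span of the vectors $u$ obtained so far and $W$ the span of the vectors $w$. Then $U\perp W$, and *every subspace $E$ with $U\subset E\subset W^\perp$ would have given the same answers.*

The substitution $x\mapsto Q^{1/2}x$, $y\mapsto Q^{-1/2}y$ on primal and dual vectors preserves the pairing and reduces $Q$ to the identity. We use it in both lemmas below. The first lemma underlies all the algorithms, and the second all the lower bounds.

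**Lemma 1.** *Let $p,q\in X$. After $(Q,p)$ and $(Q,Q^{-1}q)$ have been answered, all $\tilde p\in W^\perp$ and $\tilde q\in U^\perp$ satisfy*
$$\langle\tilde p,\tilde q\rangle\le|\tilde p-p|_Q\,|\tilde q-q|_{Q^{-1}}.$$

*Proof.* Take $Q=I$, and write $p=p_1+p_2$, $q=q_1+q_2$ according to $E\oplus E^\perp$. Now $p_1,q_1\in U$ and $p_2,q_2\in W$, so
$$\langle\tilde p,\tilde q\rangle=\langle\tilde p-p_1,\tilde q-q_2\rangle .$$
Since $p_2\perp\tilde p-p_1$, we have $|\tilde p-p_1|\le|\tilde p-p|$. Likewise $|\tilde q-q_2|\le|\tilde q-q|$. ∎

**Lemma 2.** *Let $U\perp W$, $p\in W^\perp$ and $q\in U^\perp$, and let a problem $(Q,f)$ be given. There are subspaces $X_1\subset W^\perp$ and $X_2\subset U^\perp$, each of relative codimension at most $3$, and linear maps $\pi_1,\pi_2$ from $X_1,X_2$ into a Euclidean space, with the following properties for $\xi\in X_1$ and $\eta\in X_2$.*

(i) *$\langle\xi,\eta\rangle=\langle\pi_1\xi,\pi_2\eta\rangle$. Also, $|\pi_1\xi|=|\xi|_Q$ if $Q\xi\perp U$, and $|\pi_2\eta|=|\eta|_{Q^{-1}}$ if $Q^{-1}\eta\perp W$.*

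(ii) *Put $g=\langle p,q\rangle$ and $\tilde g=\langle p+\xi,q+\eta\rangle$. Then $\tilde g=g+\langle\xi,\eta\rangle$. If*
$$|\pi_1\xi|\,|\pi_2\eta|>|g|+|\tilde g|,\tag{2}$$
*then the problem can be answered in such a way that the enlarged spaces satisfy $U\perp W$, $p+\xi\in W^\perp$ and $q+\eta\in U^\perp$.*

*Proof.* Take $Q=I$, and let $\pi$ be the orthogonal projection onto $F=(U+W)^\perp$. Define $X_1$ and $X_2$ by orthogonality to $\pi f,\pi p,\pi q$, and let $\pi_1,\pi_2$ be the restrictions of $\pi$. Since $W^\perp=U\oplus F$ and $U^\perp=W\oplus F$, we obtain (i) and the formula for $\tilde g$.

For the rest it suffices to answer $\pi f$ inside $F$ and to add the $U$-component of $f$ to that answer. So assume $U=W=0$. If $f=0$, answer $0$. Otherwise scale so that $|f|=1$.

Put $\tilde p=p+\xi$, $\tilde q=q+\eta$, $\alpha=\langle f,p\rangle$ and $\beta=\langle f,q\rangle$. Let a bar denote the component orthogonal to $f$. The Cauchy–Schwarz inequality and (2) give
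$$\begin{aligned}\Lambda&:=(|\tilde p|^2-\alpha^2)^{1/2}(|\tilde q|^2-\beta^2)^{1/2}
=(|\bar p|^2+|\xi|^2)^{1/2}(|\bar q|^2+|\eta|^2)^{1/2}\\
&\ \ge|g-\alpha\beta|+|\xi||\eta|>|\tilde g|+|\alpha\beta|.\end{aligned}$$
In particular $\Lambda>|\tilde g-\alpha\beta|$, so $f,\tilde p,\tilde q$ are linearly independent. The shortest solution of
$$\langle z,\tilde p\rangle=\alpha,\qquad\langle z,\tilde q\rangle=-\beta$$
has squared length
$$\frac{\alpha^2|\tilde q|^2+\beta^2|\tilde p|^2+2\alpha\beta\tilde g}{|\tilde p|^2|\tilde q|^2-\tilde g^2}.$$
The denominator exceeds the numerator by $\Lambda^2-(\tilde g+\alpha\beta)^2>0$. Adding a vector orthogonal to $\tilde p$ and $\tilde q$, we obtain a solution with $|z|=1$. Answer $u=(f+z)/2$, so that $w=(f-z)/2$. Then $u\perp w$, $w\perp\tilde p$ and $u\perp\tilde q$. ∎

## 3. The Algorithms

The algorithm keeps track of the primal and dual points that the answers have not yet excluded. Lemma 1 forces these points to move. In each application we choose them so that their total movement is small.

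**Theorem 1.** *Let $\gamma=(\kappa-1)/2$, and suppose that $|x|_{Q_0}\le\|x\|\le d_0|x|_{Q_0}$ for all $x$. The algorithm below has the following properties.*

(1) *Consecutive choices made in Step 3 at the same level $\lambda$ satisfy*
$$|x_{t+1}-x_t|_{Q_t}\,|y_{t+1}-y_t|_{Q_t^{-1}}\ge\gamma.\tag{3}$$

(2) *If Step 3 is executed at most $S+1$ times at each level, then a $\kappa$-solution is found after at most $C(S+1)\log(2d_0/\epsilon)$ least squares problems.*

Step 0. *Solve $(Q_0,b)$.*

Step 1. *Compute $\rho_+=\operatorname{dist}(b,U)$ and $\rho_-=\operatorname{dist}(b,W^\perp)$. If $\rho_+\le\kappa\rho_-$, stop. Return a best approximation $u$ to $b$ from $U$, and a $y\in W$ with $\|y\|'\le1$ and $\langle b,y\rangle=\rho_-$. Otherwise set $\lambda=(\rho_+\rho_-/(1+\gamma))^{1/2}$ and $t=1$.*

Step 2. *Form the compact convex sets*
$$\mathcal P_t=\{x:\|x\|\le1,\ b/\lambda-x\in W^\perp\},\qquad
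\mathcal D_t=\{y\in U^\perp:\|y\|'\le1,\ \langle b,y\rangle\ge(1+\gamma)\lambda\}.$$
*If either is empty, go to Step 1.*

Step 3. *Choose $x_t\in\mathcal P_t$, $y_t\in\mathcal D_t$ and $Q_t$.*

Step 4. *Solve $(Q_t,b/\lambda-x_t)$ and $(Q_t,Q_t^{-1}y_t)$. Increase $t$ by $1$ and go to Step 2.*

*Proof* (1). We have $\langle b/\lambda-x_{t+1},y_{t+1}\rangle\ge(1+\gamma)-1=\gamma$. Apply Lemma 1.

*Proof* (2). The output is a $\kappa$-solution because $U\subset E$ and $W\subset E^\perp$. After Step 0 we have $\rho_+\le d_0\rho_-$.

If $\mathcal P_t$ is empty, the new $\rho_-$ exceeds $\lambda$. If $\mathcal D_t$ is empty, the new $\rho_+$ is less than $(1+\gamma)\lambda$. In either case the quantity $\log\big(\rho_+/((1+\gamma)\rho_-)\big)$ is at least halved. The algorithm stops once this quantity is at most $\log(\kappa/(1+\gamma))$, which is at least $\epsilon/4$. So there are at most $C\log(2d_0/\epsilon)$ levels. ∎

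At a fixed level both families $\mathcal P_t,\mathcal D_t$ are decreasing. Inequality (3) is symmetric, so we may exchange the roles of the two families if we replace $Q_t$ by $Q_t^{-1}$.

Let $T_2(X)$ be the Gaussian type 2 constant. This is the least $K$ such that $\mathbb E\|\sum g_ix_i\|^2\le K^2\sum\|x_i\|^2$ for all finite families $(x_i)$, where the $g_i$ are independent standard normal variables.

**Theorem 2.** *Let $\dim X=m$ and $K=\min\{T_2(X),T_2(X^*)\}$. Then*
$$N(X,\kappa)\le C(K^2m/\epsilon^2)^{1/3}\log^2(2m/\epsilon),$$
*and a single Euclidean norm suffices for all the problems.*

*Proof.* By symmetry assume $K=T_2(X)$. Use the inner product whose unit ball is the ellipsoid of least volume containing the unit ball of $X$, and take $Q_t=I$.

John's theorem [14] gives $|x|\le\|x\|\le\sqrt m|x|$, and hence $K\le\sqrt m$. It also gives a decomposition $I=\sum c_i\,u_i\otimes u_i$ with $c_i>0$, $\|u_i\|=1$ and $\sum c_i=m$. A standard Gaussian vector $G$ therefore has the law of $\sum\sqrt{c_i}\,g_iu_i$, and
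$$L:=(\mathbb E\|G\|^2)^{1/2}\le K\sqrt m .$$

Let $x_t$ be the shortest point of $\mathcal P_t$. Let $h_t$ be the support function of $\mathcal D_t$, and let
$$y_t=\mathbb E\nabla h_t(G)=\mathbb E\,[G\,h_t(G)]\in\mathcal D_t$$
be its Steiner point. Suppose that Step 3 is executed $S+1\ge2$ times. Since $|x_{t+1}|^2\ge|x_t|^2+|x_{t+1}-x_t|^2$, we have $\sum|x_{t+1}-x_t|^2\le1$.

We bound the movement of $y_t$ as in Bubeck et al. [5]. We have $0\le h_t-h_{t+1}\le2\|\cdot\|$, and the numbers $\delta_t=\mathbb E(h_t-h_{t+1})(G)$ have sum at most $L$. For a unit vector $e$, split the expectation according to whether $|\langle G,e\rangle|\le\mu$. The Cauchy–Schwarz inequality gives
$$\langle y_t-y_{t+1},e\rangle\le\mu\delta_t+CLe^{-\mu^2/8}.$$
With $\mu^2=8\log(2S)$ this yields $\sum|y_{t+1}-y_t|\le CL\sqrt{\log(2S)}$.

By (3) and Hölder's inequality,
$$S\gamma^{2/3}\le\Big(\sum|x_{t+1}-x_t|^2\Big)^{1/3}\Big(\sum|y_{t+1}-y_t|\Big)^{2/3}\le CL^{2/3}\log^{1/3}(2S).$$
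Since $\gamma\ge\epsilon/2$, Theorem 1 completes the proof. ∎

Pisier's inequality $T_2(X^*)\le C\log(2m)\,C_2(X)$, where $C_2$ is the cotype 2 constant (see [14]), extends the exponent $1/3$ to spaces with bounded cotype 2 constant. In particular it holds for all $m$-dimensional subspaces of $L_p$, for each fixed $1\le p<\infty$.

Now let $X$ be a symmetric space. We identify vectors with diagonal matrices and write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The following facts are standard (see [3, Chapter IV]). The dual is again a symmetric space, with $k/\phi(k)$ in place of $\phi(k)$, and hence with $1/\psi$ in place of $\psi$. Moreover,
$$\sigma_k(x)\le\frac{\|x\|}{\phi(k)},\qquad\sum_{l\le k}\sigma_l(x)\le\frac{k\|x\|}{\phi(k)},\qquad\|x\|\le\phi(1)\sum_l\sigma_l(x).\tag{4}$$
We write $|\cdot|$ for the Frobenius norm.

**Theorem 3.** *For every symmetric space of order $n$,*
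$$N(X,\kappa)\le C\epsilon^{-1}\tau\log^3(2n/\epsilon).$$
*If $X=\mathbb R^n$, all the matrices $Q$ can be taken diagonal.*

*Proof.* By (4), a multiple of the Frobenius norm serves in Step 0, with $d_0=n$. It remains to specify Step 3.

*Normalization.* The definition of $\tau$ allows us to choose $a,a'>0$ such that
$$a\le\sqrt\tau\,\min_{k\ge\tau}\psi(k),\qquad a'\le\sqrt\tau\big/\max_{k\ge\tau}\psi(k),\qquad aa'=1/\kappa .$$
Multiply the sets $\mathcal P_t$ by $a$ and the sets $\mathcal D_t$ by $a'$, keeping the same names. The right side of (3) becomes $\epsilon/2$. By (4), the elements of both families satisfy
$$\sum_{k\le\tau}\sigma_k\le\tau,\qquad\sigma_k^2\le\tau/k\quad(k\ge\tau).\tag{5}$$

Their largest singular values are bounded by $a/\phi(1)$ and $a'\phi(1)$, respectively. The product of these bounds is less than $1$. After exchanging the families if necessary, we may assume that $\sigma_1\le1$ on $\mathcal P_t$. With $H=2\tau\log(2n)$, (5) then gives $|x|^2\le H$ on $\mathcal P_t$.

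*Choice of $y_t$.* For $x\in X$ put
$$\hat x=\begin{pmatrix}0&x\\x^T&0\end{pmatrix}.$$
For a positive semidefinite matrix $Z$ of the same size, let $y(Z)$ be twice its upper right block, so that $\langle x,y(Z)\rangle=\operatorname{tr}(\hat xZ)$. Let $Z_t$ minimize the strictly convex function
$$\operatorname{Ent}(Z)=\operatorname{tr}(Z\log Z-Z+I)$$
subject to $y(Z)\in\mathcal D_t$. Put $y_t=y(Z_t)$, $Y_t=Z_t^{1/2}$ and $Z_0=Y_0=I$.

For $y\in\mathcal D_t$, the matrix $Z=\hat y/2+(I+\hat y^2/4)^{1/2}$ is feasible and positive definite. Its eigenvalues other than $1$ are $e^{\pm\theta_k}$, where $2\sinh\theta_k=\sigma_k(y)$. Hence, by (5),
$$\operatorname{Ent}(Z)\le\sum_k\theta_k\sigma_k\le\sum_k\sigma_k\min\{\sigma_k/2,\ \log(1+\sigma_k)\}\le H.$$
Thus $0\le\operatorname{Ent}(Z_t)\le H$. Also, $Z_t$ is positive definite, because $z\log z$ has slope $-\infty$ at $0$.

For $0\le s\le t$, the optimality of $Z_s$ gives
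$$\operatorname{Ent}(Z_t)-\operatorname{Ent}(Z_s)\ge\operatorname{tr}\big(Z_t(\log Z_t-\log Z_s)-Z_t+Z_s\big)\ge|Y_t-Y_s|^2.\tag{6}$$
For the last inequality, expand in the eigenbases of $Z_t$ and $Z_s$, and use $\mu\log(\mu/\nu)-\mu+\nu\ge(\sqrt\mu-\sqrt\nu)^2$.

*Choice of $Q_t$ and $x_t$.* For a dyadic interval $J=(i2^k,(i+1)2^k]$ with integers $i,k\ge0$, let $\Delta_J=Y_{(i+1)2^k}-Y_{i2^k}$. Define
$$M_t=I+\sum_{J\subset(0,t]}\Delta_J^2,\qquad|x|_{Q_t}^2=\operatorname{tr}(M_t\hat x^2)\quad(x\in X).$$
These norms increase with $t$. If $X=\mathbb R^n$, then $\hat x^2$ is diagonal and $Q_t$ is diagonal too. Let $x_t$ minimize $|\cdot|_{Q_t}$ on $\mathcal P_t$. (Increasing weights go back to [7]. The dyadic decomposition is that of Rademacher and Menshov.)

*Counting.* Suppose that Step 3 is executed $S+1\ge2$ times, and let $\ell=\lfloor\log_2(S+1)\rfloor+2$. The binary expansion of $t$ expresses $Y_t$ as $I$ plus at most $\ell-1$ of the matrices $\Delta_J$ with $J\subset(0,t]$. Therefore
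$$Y_t^2\preceq\ell M_t.\tag{7}$$

By (6), the intervals of any one length contribute at most $H$ to $\sum_J|\Delta_J|^2$. Since $\sigma_1(x_t)\le1$, it follows that
$$|x_t|_{Q_t}^2\le2|x_t|^2+(\ell-1)H\le2\ell H.$$
The monotonicity of the norms and the choice of $x_t$ give
$$|x_{t+1}|_{Q_{t+1}}^2\ge|x_t|_{Q_t}^2+|x_{t+1}-x_t|_{Q_t}^2 .$$
Consequently
$$\sum_t|x_{t+1}-x_t|_{Q_t}^2\le2\ell H.\tag{8}$$

Next put $\Delta=Y_{t+1}-Y_t$ and $\delta_t=|\Delta|$. By (6), $\sum\delta_t^2\le H$. For $x\in X$, (7) gives
$$\begin{aligned}\langle x,y_{t+1}-y_t\rangle&=\operatorname{tr}\big(\hat x(Y_t\Delta+\Delta Y_t+\Delta^2)\big)\\&\le2|Y_t\hat x|\,\delta_t+|\hat x|\,\delta_t^2\le(2\sqrt\ell\,\delta_t+\delta_t^2)\,|x|_{Q_t}.\end{aligned}$$
At most $H$ indices have $\delta_t>1$. For the others, $|y_{t+1}-y_t|_{Q_t^{-1}}\le3\sqrt\ell\,\delta_t$. Sum (3) over these other indices, and use (8) and the Cauchy–Schwarz inequality. We obtain
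$$(S-H)\,\epsilon/2\le3\sqrt\ell\,\sqrt{2\ell H}\,\sqrt H\le5\ell H.$$
Hence $S\le C\epsilon^{-1}\tau\log^2(2n/\epsilon)$, and Theorem 1 applies. ∎

## 4. Lower Bounds

Choose $b$ and $y_0$ with $\|b\|=\|y_0\|'=\langle b,y_0\rangle=1$. Begin with $U=W=0$, $p=b$ and $q=y_0$. We answer each problem by Lemma 2, replacing $p,q$ by $p+\xi,q+\eta$. During the first $T$ problems, $X_1$ and $X_2$ have codimension at most $T+2$ in $X$.

Suppose that after $T$ answers
$$\|p-b\|\le\frac1{5\kappa},\qquad\|q-y_0\|'\le1,\qquad\langle p,q\rangle\ge\frac45.\tag{9}$$
Then
$$\operatorname{dist}(b,W^\perp)\le\frac1{5\kappa},\qquad
\operatorname{dist}(b,U)\ge\frac{\langle b,q\rangle}{\|q\|'}\ge\frac25-\frac1{5\kappa}>\frac15 .$$
Both $E=U$ and $E=W^\perp$ are consistent with the answers, and no pair is a $\kappa$-solution for both. So (9) shows that $T$ problems do not suffice. The case $T=0$ shows that $N(X,\kappa)\ge1$.

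**Theorem 4.** *For every symmetric space, $N(X,\kappa)\ge\tau/40000$.*

*Proof.* It suffices to achieve (9) when $1\le T\le(\tau-1)/40000$. By the minimality of $\tau$, there are $i,j\ge\tau-1$ with
$$\psi(i)/\psi(j)>\kappa(\tau-1).$$
Suppose first that $i<j$. Every increment will lie in the space $\mathbb R^j$ of the first $j$ coordinates, or diagonal entries. Put
$$a=\Big\lfloor\frac j{160T}\Big\rfloor\ge\frac j{320T},\qquad a'=\Big\lfloor\frac i{160T}\Big\rfloor\ge\frac i{320T},\qquad\omega=\frac{a'}a\le\frac{2i}j .$$
Fix $\alpha,\beta>0$ with $\alpha\beta=2600\,T/\sqrt{ij}$. Their ratio will be specified below.

We maintain $\langle p,q\rangle=1$ and representations
$$p-b=\alpha(\mathbf 1_{I}+z),\qquad q-y_0=\beta(\mathbf 1_{I'}+\omega z'),$$
where $I,I'\subset\{1,\dots,j\}$ and $z,z'\in\mathbb R^j$. After $t$ answers we require
$$|I|\le at,\quad|I'|\le a't,\quad\|z\|_\infty,\|z'\|_\infty\le\tfrac12,\quad|z|^2,|z'|^2\le\tfrac34at.\tag{10}$$

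*Available increments.* Suppose that $t<T$ and a new problem is posed. Call an index $k$ *free* if $k\notin I\cup I'$ and $|z_k|,|z_k'|\le1/4$. By (10), at most $26aT$ indices are not free.

Let $F$ consist of the vectors in $\mathbb R^j\cap X_1\cap X_2$ that are orthogonal to $z$ and $z'$. Its codimension in $\mathbb R^j$ is at most $2T+6\le8T$.

Apply the lemma of the Appendix $8a$ times in succession to the free indices. This removes disjoint sets $B_1,\dots,B_{8a}$, each of size at most $16T$. At least $j-154aT\ge2a$ free indices remain. For each remaining $k$ and each $l$, there is a vector $v_{k,l}$ supported on $B_l$ such that $e_k-v_{k,l}\in F$ and $|v_{k,l}|\le1$.

Let $v_k$ be the average of $v_{k,l}$ over $l\le4a$, and let $v_k'$ be the average over $l>4a$. Then
$$\|v_k\|_\infty,\ \|v_k'\|_\infty,\ |v_k|^2,\ |v_k'|^2\le\frac1{4a}.\tag{11}$$
The vectors $\xi_k=e_k-v_k$ and $\eta_k=e_k-v_k'$ belong to $F$. Disjointness of the supports gives $\langle\xi_k,\eta_l\rangle=\delta_{kl}$.

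*Choosing the increments.* Take $2a$ of the remaining indices, and number them $1,\dots,2a$ so that $|\pi_2\eta_k|$ is nondecreasing. Put $\mu=|\pi_2\eta_a|$. By Lemma 2(i), $\mu>0$ and $|\pi_1\xi_k|\ge1/\mu$ for $k\le a$. For $k>a$ we have $|\pi_2\eta_k|\ge\mu$.

For Euclidean vectors $u_k$ and a uniformly random subset $J$ of their indices,
$$\mathbb E\Big|\sum_{k\in J}u_k\Big|^2\ge\frac14\sum_k|u_k|^2 .$$
So there are sets $J\subset\{1,\dots,a\}$ and $J'\subset\{a+1,\dots,a+a'\}$ for which $\xi=\alpha\sum_J\xi_k$ and $\eta=\beta\sum_{J'}\eta_k$ satisfy
$$\langle\xi,\eta\rangle=0,\qquad|\pi_1\xi|\,|\pi_2\eta|\ge\alpha\beta\sqrt{aa'}/4>2 .$$
Lemma 2 supplies the answer, and $\langle p,q\rangle$ remains $1$.

*Preserving* (10). Add $J$ to $I$ and $J'$ to $I'$. The vector $z$ changes by $-\sum_Jv_k$. This change is supported on free indices, and by (11) its entries have modulus at most $1/4$. Thus $\|z\|_\infty\le1/2$ persists.

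Since $\xi_k\perp z$, we have $\langle z,v_k\rangle=z_k$, which has modulus at most $1/4$. So $|z|^2$ increases by at most $a/2+a/4$.

The vector $z'$ changes by $-\omega^{-1}\sum_{J'}v_k'$. As $\omega^{-1}|J'|\le a$, the same estimates apply to it.

*The final norms.* After $T$ answers, (10) gives
$$\|p-b\|\le\frac32\alpha\phi(j),\qquad
\|q-y_0\|'\le\beta\Big(\frac i{\phi(i)}+\frac\omega2\,\frac j{\phi(j)}\Big)\le\frac{2\beta i}{\phi(i)}.$$
The product of these two bounds is
$$7800\,T\,\frac{\psi(j)}{\psi(i)}\le\frac1{5\kappa}.$$
We may therefore fix $\alpha/\beta$ at the outset so that (9) holds.

If $i>j$, use the same construction with the two norms exchanged, the indices $i,j$ exchanged, and the roles of $\xi,\eta$ exchanged. The function $\psi$ is replaced by $1/\psi$, so the product of the two bounds is unchanged. Condition (2) is symmetric, and we again obtain (9). ∎

The next theorem shows that the variation of the norms in Theorem 3 cannot be avoided.

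**Theorem 5.** *Let $X$ be the $n\times n$ matrices with the spectral norm. An algorithm that uses the same $Q$ in all its problems, whatever $Q$ may be, needs at least $c\sqrt n/\kappa$ problems to find a $\kappa$-solution in the worst case.*

*Proof.* Scale $Q$ so that $1$ is a median of its $n^2$ eigenvalues. Let $\Pi_+$ and $\Pi_-$ be its spectral projections for $[1,\infty)$ and $(0,1]$. Both have trace at least $n^2/2$, and
$$|\xi|_Q\ge|\Pi_+\xi|,\qquad|\eta|_{Q^{-1}}\ge|\Pi_-\eta| .$$

We use a simple observation. If the compression of an orthogonal projection $\Pi$ to a $k$-dimensional space has trace at least $k/4$, then it has at least $k/8$ eigenvalues that are at least $1/8$. So $|\Pi x|^2\ge|x|^2/8$ on a subspace of dimension at least $k/8$, which we call *good*.

Let $1\le T\le c\sqrt n/\kappa$, with $c$ so small that $k=\lfloor n/(4T)\rfloor>(320\kappa)^2T$. Some row carries trace at least $n/2$ of $\Pi_-$, so it contains a good subspace for $\Pi_-$ of dimension at least $n/8$.

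Similarly, one of the $n$ cyclic diagonals carries trace at least $n/2$ of $\Pi_+$. At least $n/3$ of its matrix units $e$ satisfy $\langle\Pi_+e,e\rangle\ge1/4$. From these choose $T$ disjoint blocks of $k$ entries. Each block contains a good subspace for $\Pi_+$.

At the $t$-th problem, impose the conditions $\xi\in X_1$ and $Q\xi\perp U$ on the good subspace of the $t$-th block. This leaves dimension at least $k/8-3T\ge k/16$. Intersect the resulting subspace with the cube of entries of modulus at most $1/(5\kappa)$, and let $\xi$ be an extreme point. At least $k/16$ of its entries have the extreme modulus. Hence
$$|\pi_1\xi|=|\xi|_Q\ge\frac{\sqrt{k/128}}{5\kappa}.$$

Choose $\eta$ in the good subspace of the row, with $|\eta|=T^{-1/2}$, $\eta\in X_2$ and $Q^{-1}\eta\perp W$. Require also that it be orthogonal to $\xi$ and to all earlier increments $\eta$. These are at most $4T<n/8$ linear conditions. Then $|\pi_2\eta|\ge(8T)^{-1/2}$, and
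$$|\pi_1\xi|\,|\pi_2\eta|\ge\frac{\sqrt{k/T}}{160\kappa}>2.$$
Thus Lemma 2 applies, and $\langle p,q\rangle$ remains $1$.

The increments $\xi$ have disjoint supports on one cyclic diagonal, so their sum has spectral norm at most $1/(5\kappa)$. The increments $\eta$ are orthogonal and lie in one row, so their sum has trace norm $1$. This is (9). ∎

**Theorem 6.** *For every finite-dimensional real normed space,*
$$c\,(d(X)/\kappa)^{1/3}\le N(X,\kappa)\le C\epsilon^{-1}d(X)\log(2d(X)/\epsilon).$$

*Proof.* For the upper bound, use an inner product with $|x|\le\|x\|\le d(X)|x|$, take $Q_t=I$, and let $x_t,y_t$ be the shortest points of $\mathcal P_t,\mathcal D_t$. Then
$$\sum|x_{t+1}-x_t|^2\le1,\qquad\sum|y_{t+1}-y_t|^2\le d(X)^2 .$$
By (3), $S\gamma\le d(X)$, and Theorem 1 applies.

For the lower bound we use three standard facts (see [9, 14]).

- A subspace of codimension at most $r$ is the range of a projection of norm at most $1+\sqrt r$.
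- For bilinear forms $B$ on $X\times X^*$, let $\gamma_2(B)$ be the infimum of $\|L_1\|\|L_2\|$ over factorizations $B(x,y)=\langle L_1x,L_2y\rangle$ through a Euclidean space. This is a norm, and its value at the canonical pairing is $d(X)$.
- A form $B$ of rank at most $r$ satisfies $\gamma_2(B)\le\sqrt r\,\|B\|$.

Let $T\ge1$ and $r=T+2$, and consider one of the first $T$ problems. Let $P_1,P_2$ be such projections onto $X_1,X_2$, for $\|\cdot\|$ and $\|\cdot\|'$ respectively. Let $\mu_1,\mu_2$ be the corresponding operator norms of $\pi_1,\pi_2$.

By Lemma 2(i), the form $\langle P_1x,P_2y\rangle$ has $\gamma_2$-norm at most $4r\mu_1\mu_2$. Its difference from the canonical pairing has rank at most $2r$ and norm at most $5r$. Thus
$$d(X)\le4r\mu_1\mu_2+5r\sqrt{2r}.$$
If $T\le c\,(d(X)/\kappa)^{1/3}$ with $c$ small, it follows that $\mu_1\mu_2>12\kappa T^2$.

Choose $\xi\in X_1$ and $\eta\in X_2$ attaining the two operator norms, with $\|\xi\|=1/(5\kappa T)$ and $\|\eta\|'=1/T$. Then $|\langle\xi,\eta\rangle|\le1/(5T^2)$, so $\langle p,q\rangle$ stays in $[4/5,6/5]$ throughout. Also $|\pi_1\xi||\pi_2\eta|>12/5$, which gives (2). After $T$ answers the triangle inequality gives (9). ∎

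## Appendix

Theorem 4 used the following statement. It is a known form of the existence of volumetric spanners (see [2]), and we include its short proof.

**Lemma.** *Let $F\subset\mathbb R^j$ be a subspace of codimension at most $r$, and let $G\subset\{1,\dots,j\}$. There is a set $B\subset G$ with $|B|\le2r$ such that, for each $k\in G\setminus B$, some vector $v$ supported on $B$ satisfies $e_k-v\in F$ and $|v|\le1$.*

*Proof.* Let $u_k$, $k\in G$, be the images of the $e_k$ in $\mathbb R^j/F$, and identify their span with $\mathbb R^s$, where $s\le r$. The cases $s=0$ and $|G|\le2s$ are immediate. Otherwise choose $B$ of size $2s$ to maximize the determinant of $M=\sum_{l\in B}u_lu_l^T$, and put $t_{kl}=u_k^TM^{-1}u_l$.

Exchanging $l\in B$ for $k\notin B$ multiplies the determinant by
$$(1-t_{ll})(1+t_{kk})+t_{kl}^2,$$
which is therefore at most $1$. Sum over $l\in B$ and use $\sum_{l\in B}t_{ll}=s$. This gives $s(1+t_{kk})\le2s$, so $t_{kk}\le1$. Finally, $u_k=\sum_{l\in B}t_{kl}u_l$ and $\sum_{l\in B}t_{kl}^2=t_{kk}$. Take $v=\sum_{l\in B}t_{kl}e_l$. ∎
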